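# A sharp threshold for stars in 2-path network design with uniform random weights and random demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *2-path network design problem* one seeks a lightest edge set that joins each of some given node pairs by a path with at most two edges. A spanning star is always feasible, and we ask when it is optimal. We consider the complete graph on $n$ nodes with independent weights uniform on $[0,1]$, where each pair is a demand independently with probability $\lambda/\sqrt n$. We prove that there is a sharp threshold $\lambda_n$, bounded between positive constants. Below it, the optimum is with high probability lighter than every star by a constant factor. Above it, the lightest star is with high probability the exact optimum. In particular, for these weights the lightest spanning subgraph of diameter two is with high probability a star. In the same model the standard LP relaxation is asymptotically tight in expectation when $\lambda\to0$, while its integrality gap tends to 2 in probability when $\lambda\to\infty$.

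**Keywords:** networks/graphs, random weights, sharp threshold, integrality gap.

## 1 Introduction

A network in which every message must arrive in two hops can be built in two quite different ways. One may buy many light edges and route the pairs more or less separately, or one may link every node to a single hub. This paper determines, for random data, when the second design is the best one.

Let $G=(V,E)$ be the complete graph on $n$ nodes with edge weights $c_e\ge0$, and let $D$ be a set of node pairs, called *demands*. A *2-path* for a pair is a path with one or two edges between its nodes. An edge set $F$ *serves* the pair if it contains such a path. The problem (2ND) is to minimize $c(F)=\sum_{e\in F}c_e$ over the sets $F$ that serve all demands. By a *star* we mean the set $\delta(r)$ of all $n-1$ edges at a node $r$. A star serves every pair.

Dahl & Johannessen (2000) showed that (2ND) is *NP*-hard, and noted that for equal weights an optimum consists of one substar for each component of the demand graph. They also made experiments with weights drawn uniformly from 1 to 100 and $n/2$ random demands. There the LP relaxation was on average within one percent of the optimum. This suggests two questions. Can a star be optimal even for widely spread random weights? And does the relaxation stay tight when the number of demands grows?

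We study a continuous version of their random model. *Throughout, the weights are independent and uniform on $[0,1]$. Independently of the weights and of other pairs, each pair belongs to the demand set $D_\lambda$ with probability $q=\lambda/\sqrt n$, where $0\le\lambda=\lambda(n)\le\sqrt n$.* Thus about $\lambda n^{3/2}/2$ demands are expected. Almost surely distinct edge sets have distinct weights, so there is a unique optimal network $F(\lambda)$. Its weight is denoted by $z(\lambda)$. We write w.h.p. for "with probability tending to 1". W.h.p. every star has weight $n/2+o(n)$.

**Theorem 1.1** *There are a constant $\Lambda$ and a sequence $\lambda_n$ with $\sqrt{2/\pi}-o(1)\le\lambda_n\le\Lambda$ such that the following holds for each fixed $\varepsilon\in(0,1)$.*

*(i) If $\lambda\le(1-\varepsilon)\lambda_n$, then w.h.p. $z(\lambda)\le(\frac12-\beta)n$, where $\beta>0$ depends only on $\varepsilon$.*

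*(ii) If $\lambda\ge(1+\varepsilon)\lambda_n$, then w.h.p. $F(\lambda)$ is the lightest star.*

The case $q=1$ is of separate interest.

**Corollary 1.2** *With independent weights uniform on $[0,1]$, the lightest spanning subgraph of $K_n$ of diameter at most two is w.h.p. a star.*

Let $z_{LP}(\lambda)$ be the value of the LP relaxation of Dahl & Johannessen (2000), which is recalled in section 6.

**Theorem 1.3** *(i) If $0<\lambda\to0$, then both $\mathbf E z(\lambda)$ and $\mathbf E z_{LP}(\lambda)$ equal $(1+o(1))\sqrt{\pi/8}\,\lambda n$.*

*(ii) If $\lambda\to\infty$, then $z_{LP}(\lambda)/n\to1/4$ and $z(\lambda)/z_{LP}(\lambda)\to2$ in probability.*

The star has serious competitors. There are graphs of diameter two with all degrees $O(\sqrt n)$ (Erdős, Rényi & Sós 1966), and the lightest $O(n^{3/2})$ edges have total weight only $O(n)$. For instance, the edges of weight at most $\sqrt{2/n}$ cost about as much as a star, and they already serve about 86% of the pairs. By Theorem 1.3, LP duality gives only half of the lower bound needed to exclude such networks.

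Earlier work on network design with random weights mostly concerns trees. Frieze (1985) proved that the weight of the minimum spanning tree tends to $\zeta(3)$. The work closest to ours is Angel, Flaxman & Wilson (2012), who found the asymptotic weight of spanning and Steiner trees of bounded depth or diameter. Their lower bounds use the levels of a tree below its central node or edge. In our problem the existence of a center is the thing to be proved. The worst-case integrality gap for the related 2-spanner problem is of order $\log n$ (Dinitz & Krauthgamer 2011). We know of no earlier probabilistic analysis of (2ND). As in Friedgut (1999), our threshold is a sequence, and we do not prove that it converges.

Logarithms are natural and $x^+=\max(x,0)$. The demand sets are coupled in the usual way, so that $D_\lambda\subseteq D_{\lambda'}$ for $\lambda\le\lambda'$. For a node $w$ and $\theta\ge0$ we put $T_w(\theta)=\{u\ne w:c_{uw}\le\theta\}$. We always assume that $n$ is large. Estimates for $\lambda$ in a fixed bounded interval are uniform on that interval.

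Section 2 collects some estimates. In section 3 we show that a network which competes with the stars and serves almost all pairs has a node of almost full degree. Section 4 treats networks that have such a node. Theorem 1.1 is proved in section 5 and Theorem 1.3 in section 6.

## 2 Basic estimates

Besides the Chernoff bounds and the bounded differences inequality, we use three known results. Let $X=(X_i)$ be a finite family of independent random variables and let $f$ be a bounded function.

* (Talagrand 1995.) Suppose that for each $x$ there are numbers $\alpha_i\ge0$ with $\sum\alpha_i^2\le\nu$ such that $f(x')\le f(x)+\sum_{i:x_i'\ne x_i}\alpha_i$ for all $x'$. Then $f(X)$ differs from its median by $t$ or more with probability at most $4\exp(-t^2/(4\nu))$.
* (The Efron–Stein inequality, see Steele 1986.) If $X^{(i)}$ is obtained by resampling $X_i$, then $\operatorname{Var}f(X)\le\sum_i\mathbf E[((f(X^{(i)})-f(X))^+)^2]$.
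* (Finner 1992.) If each $X_i$ is involved in at most two of the events $\mathcal E_1,\dots,\mathcal E_k$, then $\mathbf P(\bigcap_j\mathcal E_j)\le\prod_j\mathbf P(\mathcal E_j)^{1/2}$.

Put $\xi=n^{-1/10}$, and call an edge set *cheap* if its weight is at most $n/2+n^{2/3}$. By the Chernoff bounds, w.h.p. all stars have weight within $n^{2/3}$ of $n/2$, and then $F(\lambda)$ is cheap. The same bounds, applied at the multiples of $1/n$, show that w.h.p.
$$\big|\,|T_w(\theta)|-n\theta\,\big|\le\xi(n\theta+\sqrt n)\qquad\text{for all }w\in V,\ \theta\in[0,1].\tag{1}$$

**Lemma 2.1** *Assume (1).*

*(a) If $j$ edges with a common endnode have total weight $C$, then $j^2\le3n(C+\xi)$. Any $j$ edges have total weight at least $2j^2/(3n^2)-\xi n$.*

*(b) If $h\ge0$ is nonincreasing, then $\sum_{u\ne w}h(\sqrt n\,c_{uw})\le2\sqrt n\,(h(0)+\int_0^\infty h)$ for each node $w$.*

*(c) If $|S|=s$ and $k\ge0$, at most $\exp((k+4)s\sqrt n)$ sets of edges meeting $S$ have weight at most $ks$.*

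*(d) If $0<x\le1$, at most $x^{-2j}\exp(3xn^{3/2})$ edge sets have weight at most $n$ and size at most $j$.*

**Proof.** The $i$th lightest edge at a node has weight at least $(i-\xi\sqrt n)/((1+\xi)n)$. Summing and using $2j\sqrt n\le j^2+n$, we get $C\ge(1-2\xi)j^2/(2n)-\xi$. This gives the first part of (a). The second part follows by summing over all nodes, since the squared degrees add up to at least $4j^2/n$.

For (b), apply the bound $|T_w(x/\sqrt n)|\le2\sqrt n(1+x)$ to the level sets of $h$.

The numbers of sets in (c) and (d) are at most
$$\exp(ks\sqrt n)\prod_{e\text{ meets }S}\big(1+\exp(-\sqrt n\,c_e)\big)\quad\text{and}\quad x^{-2j}\exp(xn^{3/2})\prod_{e\in E}\big(1+x^2\exp(-x\sqrt n\,c_e)\big),$$
respectively, because each set to be counted contributes at least 1 to the expansion. By (b) the two products are at most $\exp(4s\sqrt n)$ and $\exp(2xn^{3/2})$. $\square$

Let $\ell_d$ be the least weight of a 2-path for the pair $d$. These paths are edge-disjoint, so $\mathbf P(\ell_d>t)=(1-t)(1-t^2/2)^{n-2}$ for $0\le t\le1$. Hence, for $x\ge0$,
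$$\mathbf P(\sqrt n\,\ell_d>x)\le\exp(-x^2/4)\quad\text{and}\quad\mathbf P(\sqrt n\,\ell_d>x)\to\exp(-x^2/2).\tag{2}$$

**Lemma 2.2** *We have $\mathbf Ez(\lambda)\le(1+o(1))\sqrt{\pi/8}\,\lambda n$ and $\operatorname{Var}z(\lambda)\le2\lambda n^{3/2}$.*

**Proof.** The first bound follows from $z(\lambda)\le\sum_{d\in D_\lambda}\ell_d$ and (2). Resampling a weight, or the indicator of a demand, raises $z(\lambda)$ by at most 1. A rise is possible only if the edge lies in $F(\lambda)$, or if a new demand appears. Since $|F(\lambda)|\le2|D_\lambda|$, the Efron–Stein inequality gives $\operatorname{Var}z(\lambda)\le3\mathbf E|D_\lambda|$. $\square$

## 3 Networks that serve almost all pairs

This section concerns the weights only. Its goal is the following result.

**Proposition 3.1** *For each $\sigma\in(0,1)$ there is a $\kappa>0$ such that w.h.p. every cheap edge set of maximum degree less than $(1-\sigma)n$ leaves at least $\kappa n^2$ pairs unserved.*

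A *profile* is a vector $a=(a_w:w\in V)$ with $a_w=2^{j_w}/\sqrt n$, where the $j_w$ are nonnegative integers and $\sum a_w^2\le6$. Since $4^j\ge1+3j$, we have $\sum j_w\le2n$. So there are at most $\binom{3n}{n}\le8^n$ profiles.

Let $F$ be cheap. Let $N_w$ be the set of neighbors of $w$ in $F$, and let $C_w=c(F\cap\delta(w))$. Take the least $a_w$ of the above form with $na_w^2\ge C_w$. Then $a_w^2\le(1+4C_w)/n$, so $a$ is a profile, which we call the *profile of $F$*. By Lemma 2.1(a) and the definition of $a_w$,
$$|N_w|\le2na_w\quad\text{and}\quad|N_w\setminus T_w(Ka_w)|\le na_w/K\quad\text{for all }K>0.\tag{3}$$

We first show that nodes with small $a_w$ cannot replace nodes with large $a_w$. The reason is that the pairs missed by their light edges form a quasirandom graph, and all other routes cover this graph at no better than the average rate. Quasirandomness is checked by counting 4-cycles, as in Chung, Graham & Wilson (1989).

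**Lemma 3.2** *For each $\eta\in(0,1)$ there are $\gamma>0$ and $\kappa\in(0,\eta)$ such that w.h.p. every cheap $F$ with $\sum_{w:a_w>\gamma}|N_w|^2\le(1-\eta)n^2$ leaves at least $\kappa n^2$ pairs unserved.*

**Proof.** Put
$$K=48/\eta,\qquad\kappa=\eta\exp(-12K^2)/10,\qquad L=5000/\kappa^2 .$$
The constant $\gamma<1/(2L)$ is chosen below. Fix a profile $a$, not depending on the weights. Call $w$ *small* if $a_w\le\gamma$ and *large* otherwise. A family $(X_w:w\in V)$ of node sets is *admissible* if

1. $X_w\subseteq T_w(La_w)$ and $|X_w|\le2na_w$ for all $w$;
2. $|X_w\setminus T_w(Ka_w)|\le na_w/K$ for all small $w$;
3. $\sum_{w\text{ large}}|X_w|^2\le(1-\eta)n^2$.

The family *covers* an ordered pair of distinct nodes if some $X_w$ contains both. Let $\Phi_a$ be the largest number of ordered pairs covered by an admissible family.

*Claim 1: With probability at least $2/3$ we have $\Phi_a\le n(n-1)-4\kappa n^2$.*

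Let $U$ be the set of ordered pairs of distinct nodes that lie together in no set $T_w(Ka_w)$ with $w$ small. Define $U_w\supseteq U$ in the same way, but ignoring the set that belongs to the node $w$. Put
$$\rho=\prod_{w\text{ small}}(1-K^2a_w^2)\ \ge\ \exp(-12K^2).$$
Let $\Delta_w$ be the maximum of $|U_w\cap(X\times Y)|-\rho|X||Y|$ over all $X,Y\subseteq T_w(La_w)$ of size at most $2na_w$. Let $\mathbf M$ be the symmetric matrix indexed by $T_w(La_w)$ whose entries are $1-\rho$ on $U_w$ and $-\rho$ elsewhere. Then
$$0\le\Delta_w\le2na_w\,(\operatorname{tr}\mathbf M^4)^{1/4}.$$

To estimate the trace, fix a 4-cycle on four distinct nodes other than $w$, and a subset $Q$ of its edges. Let $w'$ be a small node different from these five nodes, and put $t=Ka_{w'}$. The probability that $T_{w'}(t)$ contains no edge of $Q$ is $(1-t^2)^{|Q|}+O(t^3)$. These events are independent for different $w'$, and the errors add up to $O(K^3\gamma)$. The five excluded nodes account for a further error $O(K^2\gamma^2)$. Thus
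$$\mathbf P(Q\subseteq U_w)=\rho^{|Q|}+O(K^3\gamma).$$
When we expand the product of the four entries along the cycle, the main terms cancel. So this product has expectation $O(K^3\gamma)$.

The restriction of $U_w$ to $V\setminus\{w\}$ is independent of $T_w(La_w)$. With $\theta=\min(1,La_w)$, the closed walks with a repeated node contribute $O((n\theta)^3)$ to the expected trace. Also $n\theta\ge\sqrt n$. Therefore
$$\mathbf E\operatorname{tr}\mathbf M^4\le(\omega nLa_w)^4,\qquad\text{where }\omega^4=O(K^3\gamma+n^{-1/2})$$
with an absolute implied constant. It follows that $\mathbf E\Delta_w\le2L\omega n^2a_w^2$. The same computation for $U$ on the whole of $V$ gives $\mathbf E\big||U|-\rho n^2\big|\le\omega n^2$.

Choose $\gamma$ so small that $3(24L+1)\omega\le\kappa$ for large $n$. By Markov's inequality, with probability at least $2/3$,
$$\big||U|-\rho n^2\big|+2\sum_w\Delta_w\le\kappa n^2.\tag{4}$$

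Assume (4) and consider an admissible family. For large $w$, the set $X_w$ covers at most $\rho|X_w|^2+\Delta_w$ pairs of $U$. For small $w$, each pair of $U$ inside $X_w$ has a node in $X_w\setminus T_w(Ka_w)$, so there are at most $4\rho n^2a_w^2/K+2\Delta_w$ such pairs. In total at most
$$\rho n^2(1-\eta+24/K)+2\sum_w\Delta_w$$
pairs of $U$ are covered. At least $\rho\eta n^2/2-\kappa n^2\ge4\kappa n^2$ remain, which proves Claim 1.

*Claim 2: W.h.p. $\Phi_a\le n(n-1)-3\kappa n^2$ for all profiles $a$.*

Take an optimal family for the weights $c$, and let $c'$ be other weights. For each $w$ with $La_w<1$, delete from $X_w$ all nodes $u$ with $c'_{uw}\ne c_{uw}$. The new family is admissible for $c'$, because the conditions for a node with $La_w\ge1$ do not involve the weights. Each deletion from $X_w$ loses at most $4na_w$ ordered pairs, and each edge causes at most two deletions. So Talagrand's inequality applies to $-\Phi_a$ with
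$$\nu=2\sum_{w:La_w<1}2na_w(4na_w)^2\le384n^3/L .$$
By Claim 1, the bound in Claim 2 fails for a given profile with probability at most $4\exp(-\kappa^2Ln/1536)\le4\exp(-3n)$. There are at most $8^n$ profiles, so Claim 2 follows.

Finally, let $F$ be as in the lemma and let $a$ be its profile. By (3) the sets $X_w=N_w\cap T_w(La_w)$ form an admissible family. Hence the number of ordered pairs served by $F$ is at most
$$\Phi_a+2\sum_w|N_w\setminus X_w|\,|N_w|+2|F|\le\Phi_a+24n^2/L+O(n^{3/2})\le n(n-1)-2\kappa n^2.\qquad\square$$

**Proof of Proposition 3.1.** Choose $\eta$ with $7\sqrt\eta<\exp(-2/\sigma)$, and take $\gamma,\kappa$ from Lemma 3.2.

Consider a set $B$ of at most $6/\gamma^2$ nodes and numbers $x_w\in\{0,1/n,\dots,1\}$ for $w\in B$. Let $R$ be the set of ordered pairs of distinct nodes outside $B$ that lie together in no set $T_w(x_w)$, $w\in B$. The weights between one node and $B$ affect $|R|$ by at most $2n$, and there are only $n^{O(1)}$ choices of $B$ and $(x_w)$. So the bounded differences inequality shows that w.h.p., for all these choices,
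$$|R|=n^2\prod_{w\in B}(1-x_w^2)+O(n^{7/4}).\tag{5}$$

Suppose that $F$ is cheap, has maximum degree less than $(1-\sigma)n$, and leaves fewer than $\kappa n^2$ pairs unserved. Put $B=\{w:a_w>\gamma\}$, $x_w=|N_w|/n$ and $y_w=|N_w\setminus T_w(x_w)|/n$. By Lemma 3.2, $\sum_Bx_w^2>1-\eta$. By (1), for $w\in B$,
$$\frac{C_w}{n}\ge\int_0^{x_w-y_w}t\,dt+\int_{x_w}^{x_w+y_w}t\,dt-o(1)=\frac{x_w^2}2+y_w^2-o(1).$$
Let $F_0$ consist of the edges of $F$ that avoid $B$. The edges inside $B$ have weight $O(1)$, so $c(F_0)+\sum_BC_w\le n/2+o(n)$. We conclude that
$$\sum_Bx_w^2\le1+o(1),\qquad\sum_By_w^2\le\frac\eta2+o(1),\qquad c(F_0)\le\frac{\eta n}2+o(n).$$

We now bound $|R|$. At most $2\eta n^2$ of its pairs are unserved, and $o(n^2)$ are served by a single edge. At most $2n^2\sum_Bx_wy_w\le(\sqrt{2\eta}+o(1))n^2$ are served through a node of $B$. The others are served by two edges of $F_0$. Their number is at most the sum of the squared degrees of $F_0$, which is at most $(3\eta+o(1))n^2$ by Lemma 2.1(a). So (5) gives $\prod_B(1-x_w^2)\le7\sqrt\eta$.

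On the other hand $1-x_w^2\ge\sigma$, and hence $1-x_w^2\ge\exp(-x_w^2/\sigma)$. So the product is at least $\exp(-2/\sigma)$, a contradiction. $\square$

## 4 Networks close to a star

Removing a node from a star saves at most 1, but the demands of that node must then be served in another way. We first study what this costs for one node. We then show that a small set of removed nodes gains almost nothing by sharing edges.

### 4.1 The cost of a single node

Fix a constant $p\ge1$. Let $v$ be a node and let $Z\subseteq V\setminus\{v\}$ be a set of *clients*. A *plan* assigns to some of the clients $t$ a middle node $w(t)\notin\{v,t\}$, using no middle node more than $\log n$ times. The other clients are *released*. If $J$ is the set of middle nodes used, the cost of the plan is
$$\sum_{w\in J}c_{vw}+\sum_{t\text{ assigned}}c_{w(t)t}+\frac p{\sqrt n}\,|\{t:t\text{ released}\}| .$$
The last two terms form the *client part*. Let $g(v,Z)$ be the least cost of a plan. Its expectation depends on $(v,Z)$ only through $m=|Z|$, and we denote it by $\mu(m)$. Clearly $\mu$ is nondecreasing. Put $\theta_0=\exp(-70)$.

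**Lemma 4.1** *Let $\sqrt n/2\le m=O(\sqrt n)$.*

*(i) With probability $1-o(1/n)$ we have $|g(v,Z)-\mu(m)|\le n^{-1/8}$.*

*(ii) If $m\ge7\sqrt n/\theta_0$, then $\mu(m)\ge3-o(1)$.*

*(iii) If $\mu(m)\le2$ and $m'\le m$, then $\mu(m')\le\mu(m)-(1-m'/m)\theta_0/4+o(1)$.*

**Proof.** If some weights are changed, we may keep an optimal plan and release the clients whose paths contain a changed edge. An edge lies on at most $\log n$ of these paths, and the paths have total length at most $2m$. So Talagrand's inequality applies with $\nu=2p^2m(\log n)/n$. The mean and the median differ by $O(\sqrt\nu)$, and (i) follows.

*Claim: W.h.p. every plan of cost at most 3 has client part at least $\theta_0m/(2\sqrt n)$.*

Condition on the weights at $v$, and assume (1) for this node. The proofs of Lemma 2.1(a) and (c) show that at most $\exp(7\sqrt n)$ sets $J$ can occur, each of size at most $4\sqrt n$. For a given $J$, the number of edges of weight at most $\theta_0/\sqrt n$ between $J$ and $Z$ is binomial with mean at most $4\theta_0m$. It reaches $m/4$ with probability at most
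$$(16\mathrm e\,\theta_0)^{m/4}\le\exp(-8\sqrt n).$$
So w.h.p. it is below $m/4$ for every $J$. Each such edge is used by at most two clients. Hence at least $m/2$ clients pay more than $\theta_0/\sqrt n$, which proves the claim.

In case (ii) the claim shows that w.h.p. no plan has cost at most 3. In case (iii) it shows, together with (i), that the expected client part of an optimal plan is at least $\theta_0/4-o(1)$. Deleting $m-m'$ clients at random saves on average the fraction $1-m'/m$ of this part. $\square$

Let $g_\lambda(v)=g(v,Z)$, where $Z$ is the set of neighbors of $v$ in $D_\lambda$, and let $m_v=|Z|$. For $0.6\le\lambda=O(1)$, the Chernoff bounds and Lemma 4.1(i) show that w.h.p., for all $v$,
$$m_v=(1+o(1))\lambda\sqrt n\quad\text{and}\quad g_\lambda(v)=\mu(m_v)+o(1).\tag{6}$$

### 4.2 Sharing between nodes

Let $S$ be a set of $s\ge1$ nodes, and let $A$ be a set of edges meeting $S$ with $c(A)\le s$. For $w\in V$, let $b_w$ be the number of nodes of $S$ joined to $w$ in $A$. Lemma 2.1(a) and the Cauchy–Schwarz inequality give
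$$\sum_{v\in S}\deg_A(v)^2\le7sn,\qquad|A|\le\sum_wb_w=\sum_{v\in S}\deg_A(v)\le3s\sqrt n.\tag{7}$$

**Lemma 4.2** *For each $\zeta>0$ there is a $\sigma>0$ such that w.h.p. $\sum_wb_w^2\le\zeta sn$ for all such $S$ and $A$ with $s\le\sigma n$.*

**Proof.** Put $K=12/\zeta$. By (7), the nodes with $b_w\le\log^2n$ contribute $o(sn)$. Next consider the nodes $w$ for which at least half of the $b_w$ edges are heavier than $Kb_w/n$. These edges have total weight at least $Kb_w^2/(2n)$, and each edge is counted at most twice. So such nodes contribute at most $4sn/K=\zeta sn/3$.

Let $W$ be the set of remaining nodes. For $w\in W$ the event $\mathcal E(w,b_w)$ occurs, where $\mathcal E(w,b)$ says that $|S\cap T_w(Kb/n)|\ge b/2$. Put $\tau=s/n$, and require $\sigma\le\min\{1/3,(2\mathrm eK)^{-2}\}$. Then
$$\mathbf P(\mathcal E(w,b))\le(2\mathrm eK\tau)^{b/2}\le\tau^{b/4}.$$
For fixed $S$, $W$ and $(b_w)$, each weight is involved in at most two of these events. By Finner's inequality they all occur with probability at most $\tau^{\sum_Wb_w/8}$. Summing over all $W$ and all integers $b_w>\log^2n$ with $\sum_Wb_w\ge48s$, we get at most
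$$\tau^{3s}\Big(1+\sum_{b>\log^2n}\sigma^{b/16}\Big)^n\le2\tau^{3s}.$$
There are at most $(\mathrm e/\tau)^s$ sets $S$ of size $s$, and $\sum_{1\le s\le\sigma n}(\mathrm es^2/n^2)^s=o(1)$. So w.h.p. we always have $\sum_Wb_w<48s$. Since $b_w\le s$, the nodes in $W$ contribute at most $48\sigma sn$. It remains to take $\sigma\le\zeta/144$. $\square$

**Proposition 4.3** *Fix $p\ge1$, $\Lambda'>0$ and $\eta>0$. There is a $\sigma\in(0,1)$ such that for $\lambda\le\Lambda'$ the following holds w.h.p. Let $1\le|S|\le\sigma n$ and $r\notin S$. If some edge set $F'$ of weight at most $|S|$ serves all demands of $D_\lambda$ that meet $S$ and avoid $r$, then $g_\lambda(v)\le1+\eta$ for some $v\in S$.*

**Proof.** Put $\eta'=\eta/(2p)$ and $M=\exp(9/\eta')$. Choose $\zeta\in(0,1)$ with
$$16(\Lambda'M)^2\zeta+4\Lambda'M\sqrt\zeta\le1,$$
and take $\sigma\le\zeta$ from Lemma 4.2. Condition on weights that satisfy (1) and the conclusion of that lemma.

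Fix $S$, $r$ and $A$ as above. Let $R$ be the set of pairs $\{v,t\}$ with $v\in S$ such that $t\in S\cup\{r\}$, or $vt\in A$, or $A$ contains a path $v,w,t$ with $w\in S$. By (7) and Lemma 4.2,
$$|R|\le s^2+s+|A|+\sum_{w\in S}b_w\deg_A(w)\le4\sqrt\zeta\,sn .$$
For an edge $e=wt$ disjoint from $S$, let $R_e$ be the set of pairs that have a 2-path consisting of $e$ and an edge of $A$. Thus $|R_e|=b_w+b_t$.

A *witness* is a family of pairwise disjoint sets of demands $Z_0\subseteq R$ and $Z_e\subseteq R_e$ such that

1. no $Z_e$ has exactly one element;
2. the edges $e$ with $Z_e\neq\emptyset$ have total weight at most $s$;
3. the family contains at least $\eta's\sqrt n$ demands.

*Claim: W.h.p. there is no witness for any $S$, $r$ and $A$.*

Put $y=Mq$ and $\varphi(x)=\exp(x)-1-x$. A given family of $N\ge\eta's\sqrt n$ pairs consists of demands with probability $q^N\le y^N\exp(-9s\sqrt n)$. Condition 2 allows us to insert the factor $\exp(s\sqrt n)\prod_{Z_e\ne\emptyset}\exp(-\sqrt n\,c_e)\ge1$. So the expected number of witnesses is at most
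$$\exp(-8s\sqrt n)\,(1+y)^{|R|}\prod_e\Big(1+\exp(-\sqrt n\,c_e)\,\varphi(y|R_e|)\Big).\tag{8}$$

Let $h_x(u)=\log(1+\varphi(x)\exp(-u))$. We have $h_x(0)\le\min(x,\varphi(x))\le x^2$. Moreover
$$\frac d{dx}\int_0^\infty h_x(u)\,du=\Big(1+\frac x{\varphi(x)}\Big)\log(1+\varphi(x))\le2x,$$
so $\int_0^\infty h_x\le x^2$. Charge each edge $e$ to an endnode $w$ with the larger value $b_w$, so that $|R_e|\le2b_w$. By Lemma 2.1(b), the logarithm of the product over $e$ in (8) is at most
$$\sum_w4\sqrt n\,(2yb_w)^2\le16(\Lambda'M)^2\zeta\,s\sqrt n .$$
Also $y|R|\le4\Lambda'M\sqrt\zeta\,s\sqrt n$. Thus (8) is at most $\exp(-7s\sqrt n)$. By Lemma 2.1(c) there are at most $n^{s+1}\exp(5s\sqrt n)$ choices of $S,r,A$ with $|S|=s$. Summing over $s$ proves the claim.

We need one more fact, now without conditioning. For given $v$ and $w$, the number of demand neighbors of $v$ in $T_w(p/\sqrt n)$ is binomial with mean at most $\Lambda'p$. So w.h.p. it is at most $\log n$ for all $v$ and $w$.

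Now let $F'$ be given, and let $A$ be the set of its edges that meet $S$. Each demand that meets $S$ and is not in $R$ has a path $v,w,t$ in $F'$ with $v\in S$ and $w,t\notin S$. Fix such a path, and call $wt$ its second edge. Discard the demands in $R$, and also those whose second edge is the second edge of another demand. By the claim, fewer than $\eta's\sqrt n$ demands are discarded.

For each $v\in S$ we form a plan from the remaining paths. We release the clients of discarded demands, and also those whose second edge is heavier than $p/\sqrt n$. Releasing the latter does not raise the cost, and it ensures that no middle node is used more than $\log n$ times. No edge is paid for twice in these plans, and a discarded demand is charged at most twice. Hence
$$\sum_{v\in S}g_\lambda(v)\le c(F')+2p\eta's\le(1+\eta)s.\qquad\square$$

**Remark:** Suppose that $F(\lambda)$ is not a star, but has a node $r$ of degree at least $(1-\sigma)n$. Let $S$ be the set of nodes other than $r$ that are not adjacent to $r$, and let $F'=F(\lambda)\setminus\delta(r)$. Since $c(F(\lambda))<c(\delta(r))$, we have $1\le|S|\le\sigma n$ and $c(F')\le\sum_{v\in S}c_{rv}\le|S|$. No node of $S$ can use $r$ as a middle node. So $F'$ serves all demands that meet $S$ and avoid $r$, and Proposition 4.3 applies.

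## 5 The threshold

**Lemma 5.1** *There is a constant $\Lambda\ge1$ such that $F(\Lambda)$ is w.h.p. a star.*

**Proof.** Put $p=1$ and $\lambda'=8/\theta_0$. By (6) and Lemma 4.1(ii), w.h.p. $g_{\lambda'}(v)\ge2$ for all $v$. Take $\sigma$ from Proposition 4.3 with $\Lambda'=\lambda'$ and $\eta=1/2$. Take $\kappa$ from Proposition 3.1, and let $\Lambda=\max(\lambda',6/\kappa)$.

Given typical weights, there are at most $\exp(5n^{3/2})$ cheap sets, by Lemma 2.1(c). Each one with maximum degree less than $(1-\sigma)n$ serves $D_\Lambda$ with probability at most $\exp(-\kappa\Lambda n^{3/2})$. So w.h.p. $F(\Lambda)$ has a node of degree at least $(1-\sigma)n$. If it is not a star, we apply the remark above and then Proposition 4.3 to $D_{\lambda'}\subseteq D_\Lambda$. This gives a node with $g_{\lambda'}(v)\le3/2$, which w.h.p. does not exist. $\square$

The next lemma is the source of the sharpness. If the star is beaten with nonvanishing probability, by however little, then with slightly fewer demands it is beaten by a linear amount.

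**Lemma 5.2** *For each $\varepsilon\in(0,\frac1{10}]$ there is a $\beta>0$ such that the following holds for large $n$ and all $\lambda\in[0.6,\Lambda]$. If $F((1+\varepsilon)\lambda)$ fails to be a star with probability at least $\varepsilon$, then $\mathbf Ez(\lambda)\le(\frac12-\beta)n$.*

**Proof.** Put $\lambda'=(1+\varepsilon)\lambda$ and $\eta=\varepsilon\theta_0/80$. Choose $p\ge1$ with $\Lambda\int_p^\infty\exp(-x^2/4)\,dx\le\eta^2/2$. Take $\sigma$ from Proposition 4.3 with $\Lambda'=2\Lambda$, and then $\kappa$ from Proposition 3.1. One of the following two cases occurs.

*Case 1: With probability at least $\varepsilon/2$, the network $F(\lambda')$ has maximum degree less than $(1-\sigma)n$.*

Let $j=4\Lambda n^{3/2}/M$, where $M$ is a constant. By Lemma 2.1(d) with $x=\kappa/100$, we may choose $M$ so large that at most $\exp(0.06\kappa n^{3/2})$ cheap sets have size at most $j$. Consider one of them with maximum degree less than $(1-\sigma)n$. By Proposition 3.1, the number of demands of $D_{\lambda'}$ that it leaves unserved is binomial with mean at least $0.6\kappa n^{3/2}$. This number is below half its mean with probability at most $\exp(-0.075\kappa n^{3/2})$. So w.h.p. every such set leaves at least $\kappa n^{3/2}/4$ demands unserved. Also w.h.p. $|D_{\lambda'}|\le2\Lambda n^{3/2}$.

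Assume these events and the event defining the case. Fix a 2-path in $F(\lambda')$ for each demand, and let the *load* of an edge be the number of these paths that contain it. At most $j$ edges have load greater than $M$. So at least $\kappa n^{3/2}/4$ paths contain an edge of load at most $M$, and $F(\lambda')$ has at least $\kappa n^{3/2}/(4M)$ such edges. By Lemma 2.1(a) their total weight is at least $\kappa^2n/(30M^2)$.

Given the weights and $D_{\lambda'}$, we obtain $D_\lambda$ by deleting each demand independently with probability $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. An edge of load at most $M$ then becomes unused with probability at least $(\varepsilon/2)^M$. Since $\mathbf Ez(\lambda')\le n/2$, we get
$$\mathbf Ez(\lambda)\le\frac n2-\Big(\frac\varepsilon2-o(1)\Big)\Big(\frac\varepsilon2\Big)^M\frac{\kappa^2n}{30M^2}.$$

*Case 2: With probability at least $\varepsilon/2$, the network $F(\lambda')$ is not a star but has a node of degree at least $(1-\sigma)n$.*

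Put $m=\lfloor(1+2\varepsilon/3)\lambda\sqrt n\rfloor$ and $m'=\lceil(1+\varepsilon/3)\lambda\sqrt n\rceil$. By Proposition 4.3, with probability at least $\varepsilon/2-o(1)$ some node has $g_{\lambda'}(v)\le1+\eta$. By (6) this forces $\mu(m)\le1+\eta+o(1)$. Since $1-m'/m\ge\varepsilon/4$, Lemma 4.1(iii) gives $\mu(m')\le1-4\eta+o(1)$. By (6) again, w.h.p. $g_\lambda(v)\le1-2\eta$ for all $v$.

Fix a node $r$ and let $S=\{v\ne r:c_{rv}\ge1-\eta\}$. Start from $\delta(r)$, and for each $v\in S$ replace the edge $rv$ by the edges of an optimal plan for $v$. Serve each released demand by its lightest 2-path. The result serves $D_\lambda$, so w.h.p.
$$z(\lambda)\le c(\delta(r))-\eta|S|+\sum_{d\in D_\lambda}(\ell_d-p/\sqrt n)^+ .$$
When this inequality fails, it fails by at most $n$. By (2) and the choice of $p$, the last sum has expectation at most $\eta^2n/4$. Since $\mathbf E|S|=\eta(n-1)$, we obtain $\mathbf Ez(\lambda)\le(\frac12-\frac{\eta^2}2)n$. $\square$

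**Proof of Theorem 1.1.** Let $\psi_n(\lambda)$ be the probability that $F(\lambda)$ is a star. An optimal star remains optimal when demands are added, so $\psi_n$ is nondecreasing. It is continuous, $\psi_n(0)=0$, and $\psi_n(\Lambda)\to1$ by Lemma 5.1. For large $n$, choose $\lambda_n\le\Lambda$ with $\psi_n(\lambda_n)=1/2$.

Lemma 2.2 and Chebyshev's inequality give the following, for fixed $\beta>0$ and $\lambda\le\Lambda$.

$(*)$ If $\mathbf Ez(\lambda)\le(\frac12-\beta)n$, then w.h.p. $z(\lambda)\le(\frac12-\frac\beta2)n$, and hence $\psi_n(\lambda)=o(1)$.

Together with the first bound of Lemma 2.2, this shows that $\lambda_n\ge\sqrt{2/\pi}-o(1)$.

By monotonicity we may assume that $\varepsilon\le1/10$ and $\lambda=(1\pm\varepsilon)\lambda_n$. If $\lambda=(1-\varepsilon)\lambda_n$, then $\lambda\ge0.6$ and $\psi_n((1+\varepsilon)\lambda)\le1/2$. So Lemma 5.2 and $(*)$ give (i).

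For (ii), fix $\varepsilon'\in(0,\varepsilon]$. If $\psi_n((1+\varepsilon')\lambda_n)\le1-\varepsilon'$ for infinitely many $n$, then Lemma 5.2 and $(*)$ contradict $\psi_n(\lambda_n)=1/2$. So $\psi_n((1+\varepsilon)\lambda_n)>1-\varepsilon'$ for large $n$. Since $\varepsilon'$ was arbitrary, (ii) follows. $\square$

## 6 The linear relaxation

Let $\mathcal P_d$ be the set of 2-paths for $d$. The relaxed *path model* is
$$\begin{aligned}z_{LP}=\min\ &\sum_{e\in E}c_ex_e\\ \text{subject to}\ &\sum_{P\in\mathcal P_d}f_P=1&&\text{for all }d\in D;\\ &0\le f_P\le x_e&&\text{for all }e\in P,\ P\in\mathcal P_d,\ d\in D;\\ &0\le x_e\le1&&\text{for all }e\in E.\end{aligned}$$
Dahl & Johannessen (2000, Proposition 2.2) showed that the relaxation of their 2-star model has the same value. We use weak duality in the following form.

**Lemma 6.1** *Let prices $u_d$ and shares $y_{ed}\ge0$ satisfy $\sum_{e\in P}y_{ed}\ge u_d$ for all $d\in D$ and $P\in\mathcal P_d$. Then*
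$$z_{LP}\ge\sum_du_d-\sum_e\Big(\sum_dy_{ed}-c_e\Big)^+ .$$

**Proof.** The paths in $\mathcal P_d$ are edge-disjoint, so every feasible solution satisfies $u_d\le\sum_Pf_P\sum_{e\in P}y_{ed}\le\sum_ex_ey_{ed}$. Sum over $d$ and use $0\le x_e\le1$. $\square$

We call $(\sum_dy_{ed}-c_e)^+$ the *excess* of $e$.

**Proof of Theorem 1.3.** (i) By Lemma 2.2 it suffices to bound $\mathbf Ez_{LP}$ from below. Fix $p\ge1$, and put $\theta=p/\sqrt n$ and $u_d=\min(\ell_d,\theta)$. On each 2-path for $d$, give the heaviest edge $e$ the share $\min(u_d,c_e)$, and give any remainder of $u_d$ to the other edge. Since $u_d\le\ell_d$, every share of an edge $e$ is at most $\min(c_e,\theta)$.

The edge $e$ can receive a positive share from $d$ only if $d=e$, or if $e$ lies on a 2-path for $d$ whose other edge has weight at most $\max(c_e,\theta)$. Let $X$ be the number of such demands. Given $c_e=t\theta$, this is a sum of independent indicators with mean at most $3\lambda pj$, where $j=\max(2,\lceil t\rceil)$. The excess of $e$ is at most $\theta X$, and it vanishes unless $X\ge j$. For $X\ge j$ we have $X\le j\binom Xj$. So the conditional expected excess is at most $\theta(3\lambda pj)^j/(j-1)!$.

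Integrating over $c_e$ and summing over $e$, we bound the expected total excess by
$$n^2\theta^2\sum_{j\ge2}\frac{(3\lambda pj)^j}{(j-1)!}=O(\lambda^2p^4n)=o(\lambda n).$$
By (2),
$$\mathbf E\sum_du_d=(1+o(1))\frac{\lambda n}2\int_0^p\exp(-x^2/2)\,dx .$$
Since $p$ is arbitrary, Lemma 6.1 gives (i).

(ii) W.h.p. the edges of weight at most $n^{-1/3}$ have total weight $(1+o(1))n^{4/3}/4$, and they contain at least $(1-o(1))n^{1/3}$ 2-paths for every pair. Giving each of them a suitable value $x_e=(1+o(1))n^{-1/3}$ shows that $z_{LP}\le(\frac14+o(1))n$.

For the lower bound, fix $\varepsilon\in(0,1)$ and give every demand the price $u=(1-\varepsilon)/(2\lambda\sqrt n)$. W.h.p. the prices add up to $(1-\varepsilon+o(1))n/4$. On each 2-path, give the whole price to the heaviest edge.

Given $c_e=tu$, the number $X$ of shares received by $e$ is a sum of independent indicators with mean at most $2nqtu+1=(1-\varepsilon)t+1$. Since $\exp(\varepsilon)-1\le\varepsilon+\varepsilon^2$,
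$$\mathbf E(X-t)^+\le\varepsilon^{-1}\,\mathbf E\exp(\varepsilon(X-t))\le\varepsilon^{-1}\exp(2-\varepsilon^3t).$$
The excess of $e$ is $u(X-t)^+$. Integrating over $c_e$, we find that the expected total excess is $O(n^2u^2)=O(n/\lambda^2)=o(n)$. By Markov's inequality and Lemma 6.1, w.h.p. $z_{LP}\ge(1-2\varepsilon)n/4$. Thus $z_{LP}/n\to1/4$ in probability, while $z(\lambda)/n\to1/2$ in probability by Theorem 1.1(ii). $\square$

## 7 Final remarks

With uniform weights and independent random demands, the nature of (2ND) changes when the number of demands reaches the order $n^{3/2}$. With far fewer demands, separate lightest paths are asymptotically optimal in expectation and the relaxation confirms this. Beyond the threshold the exact optimum is w.h.p. found by comparing $n$ stars, although the relaxation certifies only about half of its weight at best. The instances of Dahl & Johannessen (2000) have $\lambda\approx n^{-1/2}\le0.13$. Their small gaps are in line with Theorem 1.3(i), although their weight distribution is not exactly ours.

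Several questions remain open. The constant $\Lambda$ given by our proof is enormous, and we do not know whether $\lambda_n$ converges. We also do not know whether the maximum degree of the optimal network is $o(n)$ everywhere below the threshold, in which case the hub would appear all at once. Finally, the weight of a star depends on the whole weight distribution and not only on its density at zero. It would be interesting to characterize the distributions for which Corollary 1.2 holds.
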